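# The Probability Hierarchy for Incomplete Training Sequences

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Angluin, Gasarch and Smith [3] extended Gold's identification in the limit [11] by giving the learner a *preamble* of programs for functions learned earlier. They constructed sets of sequences whose last function can be inferred from the whole preamble, but not from a proper part of it. They also studied teams whose members see different parts of the preamble, and machines that learn several functions in parallel. Among their open problems are two conjectured trade-offs. One relates success probability to team size in sequence learning. The other relates success probability to the number of functions seen by a parallel learner.

Without preambles, probabilistic inference is completely understood. Pitt [17] proved that a set of functions identifiable with probability greater than $1/(k+1)$ is identifiable by a team of $k$ machines, and hence with probability $1/k$. Together with Smith's team hierarchy [20], this shows that learning power changes exactly at the *cut points* $1/2,1/3,1/4,\ldots$; see also [18]. One might expect the same for training sequences. We show that the answer changes as soon as the learner can choose between two parts of the preamble, and we determine it for any number of choices.

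No probabilistic model is fixed in [3]. We use the direct counterpart of the teams defined there. The learner has $w$ permitted *views*, which are sets of positions in the preamble, none containing another. It selects a view at random **before seeing any data**. It then receives the programs in that view and the graph of the target function, and may go on tossing coins. A learner that can read any $r$ of $n$ programs has $w=\binom nr$.

Let $\mathcal L_w$ be the set of optimal values of fractional bin packing problems with at most $w$ items. Our main result, Theorem 11, is that $p$ is a cut point exactly when

$$\frac1{1-p}\in(1,\,2w-2]\ \cup\ \{w+\ell\mid \ell\in\mathcal L_w\}.$$

For $w=1$ the interval is empty and $\mathcal L_1=\{1,\frac12,\frac13,\ldots\}$, so this is Pitt's hierarchy. For $w\ge2$, every positive real number up to $1-1/(2w-2)$ is a cut point. Above that threshold the cut points are rational and contain no infinite increasing sequence. The largest is $1-1/(2w)$. With two views, for instance, the hierarchy begins

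$$\tfrac34,\ \tfrac57,\ \tfrac7{10},\ \tfrac9{13},\ \ldots$$

and becomes a continuum at $1/2$. For $w\ge2$, all these separations are witnessed by sets that one deterministic machine learns from the whole preamble.

Theorem 12 gives the exact trade-off with team size. In particular, replacing probability $1/j$ takes $w(j-1)+1$ machines in the worst case, where Pitt's theorem needs $j$. Theorem 13 determines when reading more programs makes coin tossing unnecessary. Theorem 14 carries the hierarchy and the team trade-off over to parallel learning.

Work following [3] has considered learning $a$ out of $b$ functions in parallel [14,15] and robust learning from context [7]. Finite games are used to compare learning criteria in [15], and teams with unequal members appear in [4]. Complicated probability hierarchies are known for other criteria of success; see the survey [1]. The hierarchy for Popperian finite learning is well ordered in decreasing order [2], and dense hierarchies occur in language learning under monotonicity constraints [16]. Here the criterion is ordinary identification in the limit of total functions, and the new structure comes from the choice of view alone. We know of no earlier determination of this hierarchy for any $w\ge2$.

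## II. Definitions, Notation and an Example

We write $[n]$ for $\{1,\ldots,n\}$ and $t|V$ for the restriction of a tuple $t$ to the positions in $V$. Fix an acceptable programming system $\varphi_0,\varphi_1,\ldots$. The constant function with value $a$ is $c_a$.

An inductive inference machine (IIM) reads $f(0),f(1),\ldots$ and outputs programs. It *identifies* $f$ if its outputs converge to a program for $f$. A sequence IIM (SIIM) also receives some programs at the start. By the usual clocking argument, we assume that the conjecture at step $t$ is a total recursive function of those programs and the first $t$ values of $f$. For a probabilistic machine it may also depend on the first $t$ tosses of a fair coin.

**Definition:** A *task* is a set $S$ of tuples $\langle f_1,\ldots,f_n,f\rangle$ of recursive functions. An *instance* of $S$ is a pair $(e,f)$, where $e=(e_1,\ldots,e_n)$ and $\langle\varphi_{e_1},\ldots,\varphi_{e_n},f\rangle\in S$. A *view* is a nonempty set $V\subseteq[n]$. A machine with view $V$ *succeeds* on $(e,f)$ if it identifies $f$ when given $e|V$.

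As in [3], $S\in\mathrm S^{n+1}\mathrm{EX}$ means that one deterministic SIIM identifies each function in each tuple of $S$, given any programs for all its predecessors.

Throughout, $\mathcal V=\{V_1,\ldots,V_w\}$ is a nonempty family of views, none containing another. Discarding a view contained in another would not change the classes below. The family of all $r$-element views is $\mathcal V_r$.

**Definition:** A *probabilistic $\mathcal V$-learner* consists of a probability vector $(\mu_1,\ldots,\mu_w)$ and probabilistic SIIMs $P_1,\ldots,P_w$, where $P_i$ has view $V_i$. If $P_i$ succeeds on an instance with probability $x_i$, the learner succeeds with probability $\sum_i\mu_ix_i$. For $0<p\le1$, $\mathrm{EX}_{\mathcal V}(p)$ is the class of tasks for which some such learner succeeds with probability at least $p$ on every instance. A number $p<1$ is a *cut point* if $\mathrm{EX}_{\mathcal V}(p)\ne\mathrm{EX}_{\mathcal V}(q)$ for all $q\in(p,1]$.

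All the learners that we construct have rational $\mu_i$.

**Definition:** For $k\ge1$, $S\in\mathrm{Team}_{\mathcal V}(k)$ if there are $k$ deterministic SIIMs, with views in $\mathcal V$, such that at least one succeeds on each instance of $S$. Views may be repeated.

**Example:** Let $n=2$ and $\mathcal V=\mathcal V_1$. Consider all triples $\langle f_1,f_2,f\rangle$ in which $f_1$ and $f_2$ are constants coding two lists of IIMs. The lists have total length three, and each contains a machine that identifies $f$. Choosing a random list and a random machine on it succeeds with probability at least $3/4$.

No deterministic machine with one of these views learns the task. The list it sees may consist of two IIMs whose combined set of identified functions is not learnable [6], while the other list names the right one. Thus a probability above $1/2$ can no longer always be raised to $1$.

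**Definition:** Let $\delta=(\delta_1,\ldots,\delta_u)\in(0,1]^u$ be a list of item sizes. A *pattern* is a vector $v\in\mathbb N^u$ with $v\cdot\delta\le1$. The *fractional packing value* [10] is

$$\ell(\delta)=\min\Big\{\sum_v\lambda_v\ \Big|\ \lambda_v\ge0,\ \sum_v\lambda_vv=(1,\ldots,1)\Big\},\tag{1}$$

where $v$ ranges over the patterns. Let $\mathcal L_w$ be the set of these values for $1\le u\le w$, and put

$$\mathcal R_w=(1,2w-2]\cup(w+\mathcal L_w).$$

Linear programming duality gives

$$\ell(\delta)=\max\Big\{\sum_i y_i\ \Big|\ y\ge0,\ v\cdot y\le1\text{ for every pattern }v\Big\}.\tag{2}$$

We may require $y\ge0$ because the set of patterns is closed downward. Both programs are finite and have integer coefficients, so they have rational optimal solutions. Taking $y=\delta$ in (2), and the unit vectors in (1), gives $\sum_i\delta_i\le\ell(\delta)\le u$.

Programs of the same shape compute log canonical thresholds of monomial ideals. The argument for part (a) below is noted in that setting by Howald [13].

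**LEMMA 1.** (a) $\mathcal L_w$ contains no infinite strictly increasing sequence. (b) Every positive limit of elements of $\mathcal L_w$ belongs to $\mathcal L_w$.

*Proof:* Consider a sequence of packing problems with values $\ell_1,\ell_2,\ldots$. Passing to a subsequence, assume that all have $u$ items.

(a) By Dickson's and Higman's lemmas [12], every infinite sequence $Q_1,Q_2,\ldots$ of finite subsets of $\mathbb N^u$ has indices $j<k$ such that each element of $Q_j$ is coordinatewise at most some element of $Q_k$. Apply this to the sets of patterns. They are closed downward, so $Q_j\subseteq Q_k$, and (1) gives $\ell_k\le\ell_j$.

(b) Suppose $\ell_k\to\ell>0$. Choose optimal solutions $y^k\in[0,1]^u$ of (2), and pass to a subsequence on which $y^k\to y$. Let $I=\{i\mid y_i>0\}$. Then $\ell(y|I)\ge\sum_iy_i=\ell$.

Each pattern $v$ of problem $k$ satisfies $(v|I)\cdot(y^k|I)\le1$. For large $k$, this confines $v|I$ to a fixed finite set. It also eventually excludes each member of that set whose inner product with $y|I$ exceeds $1$. Hence, for large $k$, every pattern of problem $k$ restricts to a pattern for $y|I$. By (1), $\ell(y|I)\le\ell_k$ for these $k$. Therefore $\ell(y|I)=\ell$. ⊠

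## III. From Coin Tosses to Rows of Machines

In this section a probabilistic learner is replaced by finitely many deterministic ones. The construction is essentially Pitt's [17], and uses the amalgamation of programs from [8]. We need to record where the unsuccessful machines lie when the machines are placed in order.

**LEMMA 2.** For each probabilistic SIIM $P$ and each $m\ge0$, there is a row of $m$ deterministic SIIMs with the same view and the following property. On an input where $P$ succeeds with probability $x$, the unsuccessful machines are covered by an initial and a final segment of the row whose lengths total at most $(1-x)(m+1)$.

*Proof:* Fix an input with target $f$. Let $\alpha$ be the probability that $P$ converges, correctly or not. Let $C_{k,t}$ be the event that its conjectures at steps $k,\ldots,t$ are equal, and let $C_k=\bigcap_{t\ge k}C_{k,t}$. The rational number $\Pr(C_{k,t})$ can be computed at step $t$. It decreases to $\Pr(C_k)$ as $t$ grows, and $\Pr(C_k)$ increases to $\alpha$ as $k$ grows.

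For rational $\theta\in(0,1)$, define a deterministic machine $P^\theta$. At step $t$ it finds the least $k\le t$ with $\Pr(C_{k,t})\ge\theta$ and lists all conjectures that $P$ can make at step $k$. It deletes those that, within $t$ steps, produce a value different from $f$ on an argument below $t$. It outputs a canonical program that dovetails the remaining programs and returns the first value found.

Suppose $\alpha-x<\theta<\alpha$. Then $k$ stabilizes at the least number with $\Pr(C_k)\ge\theta$. The probability of convergence to a wrong program is $\alpha-x$, so the list for this $k$ contains a program for $f$. The deletions also stabilize, leaving that program and only programs for subfunctions of $f$. Hence $P^\theta$ identifies $f$.

Put $P^{j/(m+1)}$ in position $j$ of the row. It can fail only if $j\le(\alpha-x)(m+1)$ or $m+1-j\le(1-\alpha)(m+1)$. ⊠

**Definition:** An *array* consists of $w$ rows, possibly empty. Row $i$ has $m_i$ deterministic SIIMs with view $V_i$. The *size* of the array is $m=\sum_im_i$. An integer $D\ge1$ is a *budget* for the array on $S$ if, on each instance, the unsuccessful machines can be covered by an initial and a final segment from each row, with all $2w$ lengths totaling at most $D$.

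**LEMMA 3.** If $S\in\mathrm{EX}_{\mathcal V}(p)$ and $K>w$ is an integer, then $S$ has an array of size between $K-w$ and $K$ with budget $\lfloor(1-p)K\rfloor+w$.

*Proof:* Apply Lemma 2 to $P_i$ with $m_i=\lfloor\mu_iK\rfloor$. On any instance, the total length of the segments is an integer bounded by

$$\sum_i(1-x_i)(\mu_iK+1)\le(1-p)K+w.\qquad ⊠$$

## IV. From Guessing Games to Training Sequences

Our lower bounds will come from finite games in which $w$ players receive separate clues about a secret. There are two obstacles to turning a game into a task. A learner sees the target function as well as its clue, and different views may overlap. The next two lemmas deal with these in turn.

Fix $N\ge1$ and a recursive bijection between $\mathbb N$ and $\mathbb N^{N+1}$. Every function then has *tracks* $0,\ldots,N$. For $s\in[N]$, let $U_s$ be the set of recursive $f$ whose track $s$ converges to a program for $f$. The machine $A_s$ that outputs the latest value on track $s$ identifies every member of $U_s$.

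The following lemma is a variant of the diagonalization behind the team hierarchy [20]. The family in it may have many more than $N$ members.

**LEMMA 4.** For every finite family of IIMs there are $g_1\in U_1,\ldots,g_N\in U_N$ such that each member identifies $g_s$ for at most one index $s$.

*Proof:* Let $B(g)$ be the set of members that identify $g$. Call a set of machines *$j$-good* if it is a union of pairwise disjoint sets $B(g_1),\ldots,B(g_j)$ with $g_s\in U_s$. The empty set is the only $0$-good set. We must show that an $N$-good set exists.

For finite sequences $\sigma\subset\tau$, say that $\tau$ *upsets $M$ after $\sigma$* if $M$ changes its conjecture somewhere between $\sigma$ and $\tau$, or if $\varphi_{M(\sigma)}(x)$ converges to a value other than $\tau(x)$ for some $x<|\tau|$. This relation is recursively enumerable and is preserved when $\tau$ is extended. We prove the following claim by induction on $j\le N$.

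> For every $\sigma$ and all numbers $a_{j+1},\ldots,a_N$, there are a $j$-good set $E$ and a proper extension $\tau$ of $\sigma$ such that $\tau$ upsets every member of $E$ after $\sigma$, and every new entry of $\tau$ has $a_s$ on track $s$ for each $s>j$.

The case $j=0$ is immediate. Assume the claim for $j-1$. There are only finitely many $(j-1)$-good sets, so a program can contain a list of them. By the recursion theorem, there is a program $a_j$ that computes $g=\bigcup_t\sigma_t$ as follows. It sets $\sigma_0=\sigma$. Given $\sigma_t$, it searches for a set $E_t$ and an extension $\sigma_{t+1}$ satisfying the claim for $j-1$, with starting sequence $\sigma_t$ and numbers $a_j,\ldots,a_N$.

Every search terminates, whatever the value of $a_j$. Thus $g$ is total and belongs to $U_j$. Some set $E$ equals $E_t$ for infinitely many $t$. Each of its members changes its mind or is wrong infinitely often on $g$. Hence $E\cap B(g)=\emptyset$, and $E\cup B(g)$ is $j$-good.

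Choose $t$ with $E_t=E$. The sequence $\sigma_{t+1}$ upsets every member of $E$ after $\sigma_t$, and therefore also after $\sigma$. Extend it to an initial segment $\rho$ of $g$ on which every member of $B(g)$ outputs a program for $g$. Form $\tau$ by appending an entry that differs from $g(|\rho|)$ on track $0$ only. Each member of $B(g)$ has either changed its mind since $\sigma$, or has had its conjecture on $\sigma$ contradicted. So $\tau$ and $E\cup B(g)$ satisfy the claim for $j$. ⊠

Next we distribute the clues over the preamble. The first step of the proof is the standard counting argument for cylinder intersections in multiparty communication; see [5].

**LEMMA 5.** Let $V_1,\ldots,V_w$ be any nonempty subsets of $[n]$, let $Z$ be a finite nonempty set, and let $C\ge1$. There are a finite set $T$ and maps $h_i:T^{V_i}\to Z$ with the following property. For any colorings $\chi_W:T^W\to[C]$, one for each $W\subseteq[n]$, there is a map $z\mapsto t(z)$ from $Z^w$ to $T^n$ such that

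1. $h_i(t(z)|V_i)=z_i$ for all $i$ and $z$;
2. $\chi_W(t(z)|W)$ depends only on those $z_i$ for which $V_i\subseteq W$.

*Proof:* First let $w=1$, and write $V=V_1$ and $r=|V|$. A *cell* is a subset of $T^V$ of the form $\bigcap_{j\in V}X_j$, where membership in $X_j$ does not depend on coordinate $j$. There are at most $2^{r|T|^{r-1}}$ cells. Call a cell *large* if it has at least $|T|^r/C^{2^n}$ elements. The probability that a random map $T^V\to Z$ omits a value on some large cell is at most

$$2^{r|T|^{r-1}}\,|Z|\,\exp\!\Big(-\frac{|T|^r}{|Z|\,C^{2^n}}\Big).$$

For large $|T|$ this is less than $1$. Choose $h_1$ to be onto on every large cell.

Given the colorings, fix all coordinates outside $V$. Classify the points of $T^V$ by their colors under the $\chi_W$ with $V\not\subseteq W$. There are at most $C^{2^n}$ classes and each is a cell, so one is large. Choose every $t(z)$ from this class, with $h_1(t(z)|V)=z$.

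For $w>1$ use induction. Take $T'$ and $h_1,\ldots,h_{w-1}$ for the first $w-1$ sets and $C^{|Z|}$ colors. Then take $T''$ and $h_w$ for $V_w$ and $C^{|T'|^n}$ colors. Let $T=T'\times T''$, with each $h_i$ reading the appropriate component.

Given the $\chi_W$, color $b\in(T'')^W$ by the function $\chi_W(\cdot,b)$. This yields a map $z_w\mapsto t''(z_w)$. Next color $a\in(T')^W$ by the function $z_w\mapsto\chi_W(a,t''(z_w)|W)$. This yields a map $t'(z_1,\ldots,z_{w-1})$. Let $t(z)$ pair these two tuples coordinatewise.

Property 1 is inherited. If $V_w\not\subseteq W$, the choice of $t''$ makes $\chi_W(t(z)|W)$ independent of $z_w$. If $i<w$ and $V_i\not\subseteq W$, the choice of $t'$ makes it independent of $z_i$. ⊠

**Definition:** A *game* is a nonempty set $G\subseteq[N]\times Z^w$, with $Z$ finite. Its elements $(s,z)$ are *scenarios*, with *secret* $s$ and *clues* $z_1,\ldots,z_w$. A *strategy* chooses an index $i$ at random, reads $z_i$, and makes a random guess at $s$, all with rational probabilities.

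**LEMMA 6.** For each game $G$ and each $K\ge1$, there is a task $S=S(G,K)$ with the following properties.

(a) $S\in\mathrm{Team}_{\mathcal V}(N)$. If some strategy is correct with probability at least $p$ in every scenario, then $S\in\mathrm{EX}_{\mathcal V}(p)$.

(b) Let $M_1,\ldots,M_k$, with $k\le K$, be deterministic SIIMs with views $W_1,\ldots,W_k$. Suppose each $W_j$ belongs to $\mathcal V$ or is a proper subset of $[n]$. Then there are *guesses* $\gamma_j:Z^w\to[N]$, where $\gamma_j$ depends only on the $z_i$ with $V_i\subseteq W_j$, such that the following holds. For each scenario $(s,z)$ there is an instance of $S$ on which every $M_j$ with $\gamma_j(z)\ne s$ fails.

(c) If $w\ge2$, then $S\in\mathrm S^{n+1}\mathrm{EX}$.

*Proof:* If $w\ge2$, then $[n]\notin\mathcal V$. In that case enlarge $Z$ to contain $[N]$, add the set $V_{w+1}=[n]$, and add the clue $z_{w+1}=s$ to every scenario. No $W_j$ in (b) contains $V_{w+1}$, so the guesses constructed below will not depend on the added clue.

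Apply Lemma 5 with $C=N^K$, regarding $T$ as a set of natural numbers. Write $h(t)$ for the tuple of all the values $h_i(t|V_i)$. Define

$$S=\{\langle c_{t_1},\ldots,c_{t_n},f\rangle\mid t\in T^n,\text{ and for some }s,\ (s,h(t))\in G\text{ and }f\in U_s\}.$$

The team $A_1,\ldots,A_N$ learns $S$. A machine with view $V_i$ can recover $z_i$ by running its programs on $0$. It can then follow the strategy to obtain a guess $s'$ and simulate $A_{s'}$. This proves (a). With the whole preamble a machine recovers the added clue $s$, and the first $n$ functions are constants. This proves (c).

For (b), fix one program for each $c_a$, $a\in T$. For $b\in T^{W_j}$, let $M_{j,b}$ be the IIM obtained by supplying $M_j$ with the fixed programs for $b$. Apply Lemma 4 to this finite family to obtain $g_1,\ldots,g_N$. Let $\kappa_j(b)$ be the index $s$ for which $M_{j,b}$ identifies $g_s$, or $1$ if there is none.

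Color $b\in T^W$ by the tuple of all $\kappa_j(b)$ with $W_j=W$. This uses at most $C$ colors. Take $t(z)$ from Lemma 5 and put $\gamma_j(z)=\kappa_j(t(z)|W_j)$. This guess depends only on the permitted clues. For a scenario $(s,z)$, the fixed programs for $t(z)$ and the target $g_s$ form an instance. If $M_j$ succeeds on it, then $\gamma_j(z)=s$. ⊠

Since no member of $\mathcal V$ contains another, the guess of a machine with view $V_i$ depends on $z_i$ alone.

**Definition:** A *partition game* is given by partitions $\Pi_1,\ldots,\Pi_w$ of $[N]$. Each secret $s$ has one scenario, in which clue $i$ is the block of $\Pi_i$ containing $s$. The *defect* of $\Pi_i$ is $N$ minus its number of blocks.

A *weighting* consists of nonnegative rationals $a_i$ and $x_i(s)$ such that $x_i$ sums to $a_i$ on every block of $\Pi_i$, and the *loss*

$$\sum_i\big(a_i-x_i(s)\big)$$

is at most $1$ at every $s$. Its *total* is $\sum_ia_i$.

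**LEMMA 7.** Let $G$ be a partition game.

(a) If $G$ has a weighting of total $R>1$, then $S(G,K)\in\mathrm{EX}_{\mathcal V}(1-1/R)$ for every $K$.

(b) If every defect is at least $\Delta$ and $q>1-\Delta/N$, then $S(G,K)\notin\mathrm{EX}_{\mathcal V}(q)$ for all sufficiently large $K$.

*Proof:* (a) Choose $i$ with probability $a_i/R$, and guess each $s$ in the observed block with probability $x_i(s)/a_i$. When the secret is $s$, this is correct with probability $\sum_ix_i(s)/R\ge(R-1)/R$.

(b) Take $K$ so large that $(K-w)\Delta>N((1-q)K+w)$, and suppose $S(G,K)\in\mathrm{EX}_{\mathcal V}(q)$. Lemma 3 gives between $K-w$ and $K$ machines, of which at most $(1-q)K+w$ fail on any instance. By Lemma 6(b), at most that many of their guesses are wrong in any scenario. But a guess depending only on clue $i$ is right for at most one secret in each block of $\Pi_i$. Each guess is therefore wrong at least $\Delta$ times. Counting wrong guesses contradicts the choice of $K$. ⊠

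## V. Learning with Two Views

The continuum already appears with two views. We treat this case first, since its game is a building block for the general one. The game amounts to a bipartite multigraph whose edges can be spread evenly over its vertices; compare the balanced graphs of [19].

**THEOREM 8.** If $w=2$, $0<p\le1/2$ and $p<q\le1$, then $\mathrm{EX}_{\mathcal V}(p)\ne\mathrm{EX}_{\mathcal V}(q)$.

*Proof:* Choose positive integers $b,N$ with $p\le b/N<q$ and $b/N\le1/2$. Put $R=N/(N-b)$, so that $1<R\le2$. Take a circle of circumference $bR=N(R-1)$. Cut it into $2b$ *long arcs* of length $R/2$, owned alternately by players $1$ and $2$. Separately, cut it into $N$ *short arcs* of length $R-1$. All arcs are half open.

The secrets are the short arcs. Since $R-1\le R/2$, each lies within the union of two consecutive long arcs. Choose such a pair and assign the short arc to both. The blocks of $\Pi_i$ are the sets of short arcs assigned to the individual long arcs of player $i$. Each partition has $b$ blocks, and hence defect $N-b=N/R$.

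Let $a_1=a_2=R/2$. Let $x_i(s)$ be the length of the intersection of $s$ with its assigned long arc of player $i$. Every short arc meeting a long arc is assigned to it, so $x_i$ sums to $R/2$ on each block. Also $x_1(s)+x_2(s)=R-1$, so every loss is $1$. By Lemma 7, for large $K$ the task $S(G,K)$ is learnable with probability $b/N$ but not with probability $q$. ⊠

## VI. Learning with Any Number of Views

In this section we construct games for all the claimed cut points. We then show that there are no others, by reweighting the machines in an array.

**Definition:** A rational $R>1$ is *$w$-tight* if, for every $R'>R$, some partition game with $w$ partitions has a weighting of total $R$ and has all defects at least $\Delta$, for an integer $\Delta$ with $N<R'\Delta$.

By Lemma 7, if $R$ is $w$-tight and $q>1-1/R$, then some $S(G,K)$ lies in $\mathrm{EX}_{\mathcal V}(1-1/R)$ but not in $\mathrm{EX}_{\mathcal V}(q)$.

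**LEMMA 9.** Every rational member of $\mathcal R_w$ is $w$-tight.

*Proof:* First let $R=w+\ell$, where $\ell$ is the value of a packing problem with $u\le w$ items. Take rational optimal solutions $\lambda$ and $y$ of (1) and (2). Pad $y$ and the patterns with zeros to length $w$.

A *star of type* $v\in\mathbb N^w$ consists of a center and $v_i$ leaves of color $i$, for each $i$. Let $\Delta$ be a positive integer making every $\Delta\lambda_v$ integral. Take $\Delta\lambda_v$ disjoint stars of type $v$ for each pattern $v$. Add one more star, having $\Delta$ leaves of each color $i>u$ and no other leaves. Every type used satisfies $v\cdot y\le1$.

The secrets are the points of these stars. In $\Pi_i$, each center forms a block with its leaves of color $i$, and all other points are singletons. There are $\Delta$ leaves of each color. Hence every defect is $\Delta$, and

$$N=(w+\ell)\Delta+1.$$

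Put $a_i=1+y_i$. In a star of type $v$, let $x_i$ equal $y_i$ at leaves of color $i$, equal $a_i$ at the other leaves, and equal $a_i-v_iy_i\ge0$ at the center. Each block has the right sum. The loss is $1$ at a leaf and $v\cdot y\le1$ at a center. The total is $w+\ell$. Since $\Delta$ can be arbitrarily large, $w+\ell$ is $w$-tight. In particular, $1+1/k$ is $1$-tight for every $k\ge1$.

For the interval we use two closure properties. First, a $w$-tight number is $(w+1)$-tight: repeat a partition and give the copy weight zero.

Second, if $R_1$ is $w_1$-tight and $R_2$ is $w_2$-tight, then $R_1+R_2$ is $(w_1+w_2)$-tight. To see this, take a game for each. Replacing each by a disjoint union of copies, arrange that they have the same $\Delta$, without changing the ratios $N/\Delta$. On the disjoint union of their sets of secrets, use all $w_1+w_2$ partitions. Extend each by singletons on the other game's secrets, with $x_i=a_i$ there. Defects and losses are unchanged, while the totals and the numbers of secrets add.

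The game in Theorem 8 shows that every rational in $(1,2]$ is $2$-tight. Suppose that $w\ge2$ and every rational in $(1,2w-2]$ is $w$-tight. It remains to show that each rational $R\in(2w-2,2w]$ is $(w+1)$-tight. If $R>3$, add the $1$-tight number $2$ to the $w$-tight number $R-2$. Otherwise $w=2$ and $2<R\le3$. Choose $k$ with $1/k<R-2$, and add $1+1/k$ to $R-1-1/k\in(1,2)$. ⊠

The next lemma supplies the simulations. The reflection that produces the function $H$ in its proof is a standard device for dual feasible functions in bin packing; see [9].

**LEMMA 10.** Suppose $S$ has an array of size $m$ and budget $D$, where $m/D>\max(1,2w-2)$. Then either $S\in\mathrm{Team}_{\mathcal V}(1)$, or there is $R\in w+\mathcal L_w$ such that $R\ge m/D$ and $S\in\mathrm{EX}_{\mathcal V}(1-1/R)$.

*Proof:* If some row has more than $2D$ machines, its machine in position $D+1$ lies in no initial or final segment of length at most $D$. That machine always succeeds. So assume $m_i\le2D$ for every $i$.

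*Step 1: We may assume that every $m_i\ge D$.* Suppose, after renumbering, that $m_w<D$. Then $w\ge2$. The nonnegative numbers $2D-m_i$ sum to less than $2D$. Consequently $m_w>0$, and $m_i+m_w>2D$ for $i<w$.

Let $g=D-m_w$ and $D'=m_w$. Delete $g$ machines from each end of every row except row $w$. For $i<w$, the new length satisfies $D'<m_i-2g\le2D'$.

The new array has budget $D'$. Indeed, consider the covering segments for an instance. If a segment in a shortened row reaches a surviving machine, then it loses at least $g$ positions. The surviving parts of all the segments then have total length at most $D-g=D'$. Otherwise all surviving unsuccessful machines are in row $w$, which is itself a segment of length $D'$.

The new size $m'$ satisfies

$$m'-(2w-2)D'=m-(2w-2)D>0.$$

Since $D'<D$, we have $m'/D'>m/D$. Replace the array by the new one.

*Step 2: A packing problem.* We now have $m_i=D+d_i$ with $0\le d_i\le D$. Since $m/D>\max(1,2w-2)\ge w$, some $d_i$ is positive. Consider the items of sizes $d_i/D$ for which $d_i>0$. Let $\ell$ be their packing value and $y$ a rational optimal solution of (2). Put $y_i=0$ when $d_i=0$. Then

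$$R:=w+\ell\ \ge\ w+\sum_i d_i/D=m/D.$$

For integers $0\le t\le D$, let

$$F(t)=\max\{v\cdot y\mid v\cdot d\le t\},$$

where $v$ ranges over nonnegative integer vectors indexed by the items. Then $F(0)=0$, $0\le F\le1$ and $F(d_i)\ge y_i$. Moreover $F$ is superadditive: $F(a)+F(b)\le F(a+b)$ whenever $a+b\le D$. Define

$$H(t)=\begin{cases}F(t)&\text{if }t<D/2,\\ 1/2&\text{if }t=D/2,\\ 1-F(D-t)&\text{if }t>D/2.\end{cases}$$

Then $H(t)+H(D-t)=1$. Also $H\ge F$, because $F(t)+F(D-t)\le1$.

We claim that $H(a)+H(b)+H(c)\le1$ whenever $a+b+c=D$. Let $c$ be the largest of the three.

- If $c<D/2$, the sum is at most $F(D)\le1$.
- If $c>D/2$, then $H(a)+H(b)=F(a)+F(b)\le F(D-c)=1-H(c)$.
- If $c=D/2$, then either $\{a,b\}=\{0,D/2\}$ and the sum is $1$, or $H(a)+H(b)=F(a)+F(b)\le F(D/2)\le1/2$.

Since $H(a+b)=1-H(D-a-b)$, the claim shows that $H$ is superadditive. Being nonnegative, it is also nondecreasing.

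*Step 3: New weights.* In row $i$, give position $j\le D$ the weight $H(j)-H(j-1)$. If $d_i>0$, give position $D+1$ the weight $y_i$. All later positions get weight zero. Row $i$ has weight $1+y_i$, so the array has weight $R$.

An initial segment of length $a\le D$ has weight $H(a)$. A final segment of length $b<d_i$ has weight zero. A final segment of length $b$, with $d_i\le b\le D$, has weight

$$y_i+1-H(D+d_i-b)=y_i+H(b-d_i)\le H(d_i)+H(b-d_i)\le H(b).$$

On any instance the covering segments have total length at most $D$. By superadditivity, their total weight is at most $H(D)=1$. A learner that picks a machine with probability proportional to its weight therefore fails with probability at most $1/R$. ⊠

**THEOREM 11.** Let $\mathcal V$ consist of $w$ views, none containing another, and let $0<p<q\le1$. Then $\mathrm{EX}_{\mathcal V}(p)\ne\mathrm{EX}_{\mathcal V}(q)$ if and only if

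$$p\le1-\frac1R<q\quad\text{for some }R\in\mathcal R_w.$$

The cut points are exactly the numbers $1-1/R$ with $R\in\mathcal R_w$. If $w\ge2$, every separation has a witness in $\mathrm S^{n+1}\mathrm{EX}$.

*Proof:* Suppose such an $R$ exists. We may take it to be rational, since an irrational member of $\mathcal R_w$ lies in the interior of the interval and can be increased slightly. Lemmas 9 and 7 give the separation, and Lemma 6(c) gives the assertion about its witness.

Suppose no such $R$ exists, and let $S\in\mathrm{EX}_{\mathcal V}(p)$. Put $R_0=1/(1-p)$. Then $R_0\notin\mathcal R_w$, so $R_0>\max(1,2w-2)$. By Lemma 1(a), there is $R_1$ with $\max(1,2w-2)<R_1<R_0$ such that $[R_1,R_0)$ does not meet $w+\mathcal L_w$.

As $K$ grows, the ratio of size to budget in Lemma 3 tends to $R_0$. Choose an array whose ratio is at least $R_1$, and apply Lemma 10. If one deterministic machine learns $S$, then $S\in\mathrm{EX}_{\mathcal V}(q)$. Otherwise $S\in\mathrm{EX}_{\mathcal V}(1-1/R)$ for some $R\in w+\mathcal L_w$ with $R\ge R_1$. The choice of $R_1$ forces $R\ge R_0$. Thus $1-1/R\ge p$, and our assumption gives $1-1/R\ge q$. Again $S\in\mathrm{EX}_{\mathcal V}(q)$. The reverse inclusion is trivial.

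It follows that each $1-1/R$ with $R\in\mathcal R_w$ is a cut point. If $R_0>1$ is not in $\mathcal R_w$, then $R_0>\max(1,2w-2)\ge w$. By Lemma 1(b), a neighborhood of $R_0$ avoids $\mathcal R_w$. Hence $1-1/R_0$ is not a cut point. ⊠

For example, let $w=2$. A packing problem with one item, or with two items that fit together, has value at most $1$. If two items do not fit together, the value is $1/k+1/k'$ for positive integers $k,k'$. Hence the members of $\mathcal L_2$ above $1$ are the numbers $1+1/k$, attained by the sizes $(1,1/k)$. The cut points above $2/3$ are therefore $(2k+1)/(3k+1)$ for $k\ge1$.

## VII. A Comparison of Teams and Probabilistic Learners

For $k\ge1$, write $k=aw+b$ with $0\le b<w$, and put

$$\beta_w(k)=\frac1w\left(\frac{w-b}{a+1}+\frac b{a+2}\right).$$

By convexity, this is the minimum of $\frac1w\sum_i1/(k_i+1)$ over nonnegative integers $k_1,\ldots,k_w$ with sum $k$.

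**THEOREM 12.** Let $\mathcal V$ consist of $w$ views, none containing another. For $k\ge1$ and $0<p\le1$:

(a) $\mathrm{EX}_{\mathcal V}(p)\subseteq\mathrm{Team}_{\mathcal V}(k)$ if and only if $p>\beta_w(k)$.

(b) $\mathrm{Team}_{\mathcal V}(k)\subseteq\mathrm{EX}_{\mathcal V}(p)$ if and only if $p\le1/k$.

*Proof:* (a) Given a learner with success probability at least $p$, number the views so that $\mu_1\ge\cdots\ge\mu_w$. Let $k_i=a+1$ for $i\le b$, and $k_i=a$ otherwise. Replace $P_i$ by the row of $k_i$ machines from Lemma 2. If all $k$ machines fail on an instance, then $k_i\le(1-x_i)(k_i+1)$, and so $x_i\le1/(k_i+1)$, for every $i$. Since $\mu_1+\cdots+\mu_b\ge b/w$,

$$p\le\sum_i\frac{\mu_i}{k_i+1}\le\beta_w(k).$$

Thus the team succeeds whenever $p>\beta_w(k)$.

For the converse, let $G$ consist of all $(s,L_1,\ldots,L_w)$ such that

$$s\in L_i\subseteq[k+1]\ \text{ for every }i,\qquad\sum_i(|L_i|-1)=k.$$

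Guessing a uniformly random element of a uniformly random list is correct with probability at least $\beta_w(k)$. Hence $S(G,k)\in\mathrm{EX}_{\mathcal V}(\beta_w(k))$.

Consider any team of $k$ machines, with $k_i$ members having view $V_i$. Apply Lemma 6(b), and let $\Gamma_i(L)$ be the set of guesses these $k_i$ members make on clue $L$. Let $X_i$ be the set of secrets $s$ such that $s\in\Gamma_i(L)$ for every list $L$ of size $k_i+1$ containing $s$.

We have $|X_i|\le k_i$. Otherwise a list $L\subseteq X_i$ of size $k_i+1$ would be contained in $\Gamma_i(L)$, which has at most $k_i$ elements. So some $s\in[k+1]$ lies in no $X_i$. For each $i$, choose a list $L_i$ of size $k_i+1$ with $s\in L_i\setminus\Gamma_i(L_i)$. These lists form a scenario in which every guess is wrong. The whole team fails on the corresponding instance.

(b) Running a random member of the team succeeds with probability at least $1/k$. Conversely, take the partition game with $k$ secrets in which every partition has one block. Its tasks belong to $\mathrm{Team}_{\mathcal V}(k)$ by Lemma 6(a). Its defects are $k-1$, so for each $p>1/k$, Lemma 7(b) gives one of these tasks outside $\mathrm{EX}_{\mathcal V}(p)$. ⊠

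The function $\beta_w$ is strictly decreasing, and $\beta_w(w(j-1))=1/j$ for $j\ge2$. This gives the team size $w(j-1)+1$ stated in the introduction. Also, for $w,k\ge2$ we have $\beta_w(k)\ge w/(k+w)\ge1/k$. In that case $\mathrm{Team}_{\mathcal V}(k)$ equals none of the classes $\mathrm{EX}_{\mathcal V}(p)$.

For $n\ge2$, super nonredundancy in the sense of [3] asks that a task lie outside $\mathrm{Team}_{\mathcal V_{n-1}}(n)$. Here $w=n$ and $\beta_n(n)=1/2$. By Theorem 12 and Lemma 6(c), some super nonredundant member of $\mathrm S^{n+1}\mathrm{EX}$ can be learned from incomplete preambles with probability $1/2$. None can be so learned with a larger probability.

The counting argument in [3] treats teams whose members omit different programs. If views may repeat, as they do here, its constants must be changed. In that construction the $i$th training function ranges over $g_i$ constants, and the targets require a team of $P=\prod_i g_i$ IIMs. If some $g_i\le n$, then $g_i$ machines omitting position $i$ can try all its values. If every $g_i>n$, then substituting all possible constants into a team of $n$ machines gives at most $nP/(n+1)<P$ IIMs, so the team fails. Thus, with repeated views, the least constants are $g_1=\cdots=g_n=n+1$.

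We next determine how many more programs must be read to dispense with coins.

**THEOREM 13.** Let $1\le r\le r'<n$ and $\theta=\binom{r'}r\big/\binom nr$. Then $\mathrm{EX}_{\mathcal V_r}(p)\subseteq\mathrm{Team}_{\mathcal V_{r'}}(1)$ if and only if $p>1-\theta/2$.

*Proof:* Suppose $p>1-\theta/2$. A random $r'$-element set contains a given $r$-element set with probability $\theta$. So there is an $r'$-element set $W$ containing the learner's chosen view with probability at least $\theta$. Conditioned on this event, the learner fails with probability at most $(1-p)/\theta<1/2$ on every instance.

Replace the conditional probabilities of the views by sufficiently close rationals. This gives a probabilistic SIIM with view $W$ that succeeds with probability greater than $1/2$ on every instance. Lemma 2 with $m=1$ makes it deterministic.

For the converse, use the secrets $1$ and $2$. For each $r'$-element set $W$ and each secret $s$, include the scenario in which the clue for $V\in\mathcal V_r$ is $0$ if $V\subseteq W$, and is $s$ otherwise. Choose a uniform view, follow its clue if that is nonzero, and toss a coin otherwise. This strategy is correct with probability $1-\theta/2$.

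By Lemma 6(b), the guess of a deterministic machine with view $W$ is the same in the two scenarios belonging to $W$. The machine therefore fails on some instance of $S(G,1)$. ⊠

## VIII. Parallel Learning

A *parallel task* is a set of $n$-tuples of recursive functions, and its instances are the tuples themselves. A parallel machine with view $V$ reads the graphs of the $f_j$ with $j\in V$. It succeeds if it converges to a tuple of programs for all of them. This is identification of a projection in the sense of [3]. Define probabilistic learners and teams as before, with the view again chosen before any data are seen.

**THEOREM 14.** The criterion for equality and the description of the cut points in Theorem 11, and both parts of Theorem 12, hold for parallel tasks. In particular, for a parallel learner that sees $r$ of $n$ functions, they hold with $w=\binom nr$.

*Proof:* The proofs of these statements depend on the learning model only through Lemma 2 and parts (a) and (b) of Lemma 6.

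For Lemma 2, combine the functions in view $V$ into the single function $x\mapsto\langle f_j(x)\rangle_{j\in V}$. Tuples of programs can be translated effectively into programs for the combined function, and conversely. Both translations preserve convergence and correctness.

For Lemma 6, replace each tuple $\langle c_{t_1},\ldots,c_{t_n},f\rangle$ by the $n$ functions

$$f'_j(x)=\langle t_j,f(x)\rangle.$$

A machine with view $V$ recovers $t|V$ and the graph of $f$. From a program for $f$ it can compute programs for the functions it sees. This gives (a). In (b), let $M_{j,b}$, on input $f$, run $M_j$ on the functions $x\mapsto\langle b_l,f(x)\rangle$ for $l\in W_j$. It converts the first program of each conjecture into a program for that function's second component. Whenever $M_j$ succeeds, $M_{j,b}$ identifies $f$. The rest of the proof is unchanged. ⊠

## IX. Open Problems

Our learners choose their views in advance. A learner might instead inspect part of the target first, or let one training program determine which it reads next. Lemma 3 uses a distribution on views that is the same for all instances, so it does not cover these models. What are their cut points?

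Theorem 11 compares two probabilities for the same family of views. When is $\mathrm{EX}_{\mathcal V_r}(p)\subseteq\mathrm{EX}_{\mathcal V_{r'}}(q)$, for $r<r'<n$ and $q<1$? Theorem 13 treats only the deterministic end of this comparison. We have also not considered anomalies, either in the preamble or in the final program.

## X. Conclusions

When a learner must choose in advance which part of its training to consult, probability and plurality are no longer interchangeable. The extent of the difference is determined by the number $w$ of maximal views, regardless of how they overlap.

For $w\ge2$ there are three ranges. Up to $1-1/(2w-2)$, every increase in the required probability loses some tasks. From there to $1-1/(2w)$, the probability of success can be rounded up to the next value supplied by fractional bin packing, and in general no further. Above $1-1/(2w)$, one fixed view and one deterministic machine suffice.
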